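# Private Federated Learning Without a Trusted Server or Smoothness: Optimal Risk with Few Rounds and Few Subgradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning of nonsmooth convex losses under inter-silo record-level differential privacy (ISRL-DP), with $N$ heterogeneous silos of $n$ records each. Gao, Lowy, Zhou and Wright (2024) attained the optimal excess risk $\alpha$ in $\widetilde O(1/\alpha)$ communication rounds, which matches the non-private lower bound. Their algorithm needs exact proximal steps, and their subgradient algorithms need polynomially more rounds and superlinear work. They asked whether one algorithm can be optimal in risk, communication and computation together.

We obtain risk $\widetilde O(\alpha)$ in $\widetilde O(1/\alpha)$ rounds with $\widetilde O(Nn\min\{N,\sqrt n\})$ subgradient evaluations, in every dimension and under arbitrary heterogeneity. The work is nearly linear in the size of the data when there are few silos, and also when the silos are small. In these two regimes this answers the question for nonsmooth losses, up to logarithmic factors. In our main algorithm, each silo runs Hamiltonian dynamics between rounds and protects its records with noise that conserves momentum. An entropy argument shows that the energy added by this noise does not grow with the number of steps.

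## 1 Introduction

In federated learning (FL), several data holders, called *silos*, train one model by exchanging messages while their records stay in place. These messages can reveal the records. A hospital that trusts neither the server nor the other hospitals therefore needs everything it sends to be differentially private with respect to each of its patients. This requirement is *inter-silo record-level differential privacy* (ISRL-DP) [LR23].

An ISRL-DP algorithm has three main costs: its error, its communication rounds and its gradient evaluations. For nonsmooth losses, existing methods trade the last two against each other. To save rounds, silos must make real progress locally. But local progress has to be hidden by noise, and the accelerated methods that save rounds amplify that noise. We show how to avoid this amplification.

**Problem Setup.** Silo $i\in[N]$ holds $n$ records drawn from an unknown distribution $\mathcal D_i$. All records are independent, and the distributions may be unrelated. For a convex $L$-Lipschitz loss $f(\cdot,x)$ and a convex set $\mathcal W\subset\mathbb R^d$ of diameter $D$, the task is

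$$\min_{w\in\mathcal W}\ F(w):=\frac1N\sum_{i=1}^N\mathbb E_{x\sim\mathcal D_i}f(w,x).$$

The *excess risk* of an output $w$ is $\mathbb EF(w)-\min_{\mathcal W}F$. Under $(\varepsilon,\delta)$-ISRL-DP its optimal value is, up to logarithmic factors [LR23, GLZW24],

$$\alpha:=\frac{LD}{\sqrt N}\left(\frac1{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}}{\varepsilon n}\right).$$

In one *round*, the silos compute locally, send messages to the server and receive replies. The *gradient complexity* is the total number of subgradients of individual losses that are evaluated.

**Contributions.** Gao et al. [GLZW24, Section 5] ask whether the optimal risk is attainable with gradient complexity $O(Nn)$, and whether optimal communication and optimal computation can be had together. Without smoothness, the benchmark for communication is $LD/\alpha$ rounds, the non-private lower bound of [AS15].

> **Question 1.** Can an ISRL-DP algorithm for nonsmooth losses have excess risk $\widetilde O(\alpha)$, use $\widetilde O(LD/\alpha)$ rounds, and evaluate only $\widetilde O(Nn)$ subgradients?

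**Contribution 1.** The answer is yes in the cross-silo regime, where $N$ is constant or polylogarithmic and $n$ and $d$ are arbitrary (Theorem 2.1). This is our main result. To our knowledge it was open even for two silos. A simpler algorithm gives the same answer in the cross-device regime, where $n$ is polylogarithmic (Theorem 3.1).

> **Question 2.** For general $N$ and $n$, how much computation suffices for optimal risk in $\widetilde O(LD/\alpha)$ rounds?

**Contribution 2.** We show that $\widetilde O(Nn\min\{N,\sqrt n\})$ subgradients suffice (Corollary 3.2). Since $\min\{N^2n,Nn^{3/2}\}\le N^{5/4}n^{11/8}$, this is never above the best earlier gradient complexity in Table 1, and it comes with the best round count. When both $N$ and $n$ are polynomially large, the bound is not linear, and Question 1 remains open in general.

**Table 1.** Algorithms with optimal excess risk for nonsmooth losses and heterogeneous data. We omit logarithms and take $d=\Theta(n)$, $\varepsilon=\Theta(1)$, $L=D=1$.

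| Algorithm | Rounds | Gradient complexity |
|---|---|---|
| [GLZW24], Nesterov smoothing | $N^{1/2}n^{1/2}$ | not stated (exact proximal steps) |
| [GLZW24], convolution smoothing | $N^{1/2}n^{3/4}$ | $N^{3/2}n^{3/4}+N^{5/4}n^{11/8}$ |
| [GLZW24], subgradient method | $Nn$ | $N^2n+N^{3/2}n^{3/2}$ |
| **This paper** | $N^{1/2}n^{1/2}$ | $\min\{N^2n,\ Nn^{3/2}\}$ |

**Our Algorithms and Techniques.** Like [GLZW24], we reduce to regularized empirical risk minimization (ERM) by localization [FKT20]. The new part is the ERM solver.

Each silo moves its own copy of the model as a particle with momentum, tied by a spring to a common anchor. Subgradients kick the particle at random times. In each round, the server reflects the anchor through the mean of the particles. This conserves energy exactly, however many local steps came before.

For privacy, a silo repeatedly redistributes its momentum at random among logarithmically many hidden registers. The schedule is that of the binary counting mechanism [DNPR10, CSS11], so each kick has only a logarithmic privacy cost.

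The noise is large, and bounding its effect one step at a time would lose polynomial factors. We use instead that the redistribution preserves a Gaussian measure, while all other operations preserve volume. An identity from stochastic thermodynamics [J97, S05] then bounds the *total* energy that the noise adds. Finally, conservation of momentum forces a definite share of the energy out of the objective and into the momenta and springs, where a restart discards it. Appendix A credits the earlier uses of these ingredients.

### 1.1 Preliminaries

**Differential Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(X)\in E)\le e^\varepsilon\mathbb P(\mathcal A(X')\in E)+\delta$ for all events $E$ and all $X,X'$ that differ in one record. A protocol is $(\varepsilon,\delta)$-ISRL-DP if each silo's complete sequence of messages is $(\varepsilon,\delta)$-DP in its own data, whatever data the others hold.

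An algorithm is $\rho$-zCDP if the Rényi divergence of each order $\nu>1$ between $\mathcal A(X)$ and $\mathcal A(X')$ is at most $\nu\rho$. This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [BS16].

**Notation and Assumptions.** A bar, or $\operatorname{avg}$, denotes an average over silos. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\ln(Nn/\delta)$.

**Assumption 1.1.**

1. $\mathcal W$ is closed and convex, with diameter at most $D$.
2. Each $f(\cdot,x)$ is convex and $L$-Lipschitz on $\mathbb R^d$. An oracle returns a subgradient $f'(w,x)$, measurable in $w$, at any $w\in\mathbb R^d$.
3. Every silo is available in every round.
4. $\varepsilon\le1$, $\delta\le1/2$, $\alpha\le LD$, and $n\ge2\lceil\log_2(2Nn)\rceil$.

Our algorithms query points outside $\mathcal W$, so item 2 asks more than Lipschitz continuity on $\mathcal W$. It holds, for example, for hinge, absolute and quantile losses with bounded features.

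## 2 A Localized ISRL-DP Hamiltonian Method for Few Silos

For large absolute constants $C_0$ and $C_1$, put

$$J=\lceil C_0\ln(Nn/\delta)\rceil,\quad \Gamma=\frac{C_1J^7\alpha}{D},\quad \kappa=\frac{L^2}{\Gamma^2},\quad S=\lceil\log_2(2Nn)\rceil,\quad m=\lfloor n/S\rfloor .$$

If $\Gamma>L$, every point of $\mathcal W$ has excess risk $\widetilde O(\alpha)$. We therefore assume $\kappa\ge1$.

> **Algorithm 1: Localization**
>
> Fix $w_0\in\mathcal W$. For $s=1,\dots,S$:
>
> 1. Each silo $i$ takes a batch of $m$ unused records. Let $\hat F_i$ be their average loss.
> 2. Set $\mu=2^{s-1}\Gamma/D$, $v=w_{s-1}$ and $r(w)=\frac\mu2\|w-v\|^2$.
> 3. Let $w_s$ be the output of a private solver for $\min_{\mathcal W}\Phi$, where $\Phi=\operatorname{avg}\hat F_i+r$.
>
> Return $w_S$.

Within a stage, let $\hat w$ minimize $\Phi$ over $\mathcal W$, and write

$$\operatorname{gap}(w)=\Phi(w)-\Phi(\hat w),\qquad a=\Gamma^2/\mu,\qquad \lambda=\kappa\mu=L^2/a .$$

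The solver must reach expected gap $O(Ja)$. We handle the regularizer and the constraint through the Moreau envelope

$$h(y)=\min_{w\in\mathcal W}\Big\{r(w)+\frac\lambda2\|y-w\|^2\Big\}.$$

The minimum is attained at $p(y)=\Pi_{\mathcal W}\big((\mu v+\lambda y)/(\mu+\lambda)\big)$. The function $h$ is convex, and $\nabla h(y)=\lambda(y-p(y))$ is $\lambda$-Lipschitz.

Silo $i$ keeps a position $y_i$, a momentum $u_i$ and hidden registers $b_{i1},\dots,b_{iJ}$. The server keeps an anchor $z$. All of these lie in $\mathbb R^d$. The parameters $\eta,\sigma,T,k$ are set in Appendix C. Let

$$\omega=\sqrt{\eta\lambda},\qquad e_i=\frac\omega\eta(y_i-z),\qquad \theta(t)=\Big(\omega t\bmod\frac\pi2\Big)-\frac\pi4,\qquad c(t)=\cos\theta(t)\in[2^{-1/2},1].$$

The operation $\operatorname{Mix}(b,b';c)$ draws a secret $\xi\sim\mathcal N(0,\sigma^2I)$ and sets, in order,

$$\Sigma\leftarrow cb+b',\qquad b\leftarrow\frac{c\,\Sigma}{1+c^2}+\frac{\xi}{\sqrt{1+c^2}},\qquad b'\leftarrow \Sigma-cb .$$

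In other words, it redraws $(b,b')$ from $\mathcal N(0,\sigma^2I_{2d})$ conditioned on the value of $cb+b'$.

> **Algorithm 2: ISRL-DP Hamiltonian solver**
>
> The solver runs $10J^2$ *phases*. Each phase is a time interval $[0,T]$, divided into $N$ equal *epochs*. For each phase and silo, draw public *kick times* from an independent Poisson process of rate one. If some silo has more than $k$ kick times in some epoch, return $v$.
>
> Otherwise set $w=v$, and do the following in each phase.
>
> 1. **Start.** The server draws $\zeta:=\frac\omega\eta(z-w)$ and all $e_i,u_i,b_{ij}$ independently from $\mathcal N(0,\sigma^2I)$. This determines $z$ and the $y_i$.
> 2. **Flow.** Between events, $\dot y_i=\eta u_i$ and $\dot u_i=-\lambda(y_i-z)$.
> 3. **Kick.** At its $\ell$-th kick time $t$ of the current epoch, silo $i$ secretly draws a uniform record $x$ from its batch and sets $u_i\leftarrow u_i-f'(y_i,x)-\nabla h(y_i)$.
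> 4. **Mix.** Immediately afterwards it applies $\operatorname{Mix}(u_i,b_{i1};c(t))$. Then, for $j=2,\dots,J$ in order, it applies $\operatorname{Mix}(b_{i,j-1},b_{ij};1)$ if $2^{j-1}$ divides $\ell$.
> 5. **Reflect (one round).** At each positive multiple of $\pi/(2\omega)$, the silos send $y_i$, and the server broadcasts $z\leftarrow2\bar y-z$.
> 6. **Pool (one round).** At the end of each epoch, silo $i$ sends $s_i=\sum_jb_{ij}+\xi_i$, with a secret $\xi_i\sim\mathcal N(0,\sigma^2I)$. The server draws new values for all the $b_{ij}$ from $\mathcal N(0,\sigma^2I_{NJd})$ conditioned on $\sum_{i,j}b_{ij}=\sum_is_i$, and sends them to the silos.
> 7. **Restart (one round).** For an independent public time $t^*\in[0,T]$ with density proportional to $c(t)$, the silos send $y_i(t^*)$. The server sets $w\leftarrow p(\bar y(t^*))$.
>
> Return $w$.

The flow is the rotation $\dot e_i=\omega u_i$, $\dot u_i=-\omega e_i$. It has a closed form, so there is no discretization error. A kick and its mixing steps cost one subgradient, one projection and $O(Jd)$ arithmetic operations.

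**Theorem 2.1 (Few silos).** *Let $N\le LD/\alpha$. Algorithm 1 with Algorithm 2 as its solver is $(\varepsilon,\delta)$-ISRL-DP and has excess risk $\widetilde O(\alpha)$. It uses $\widetilde O(LD/\alpha)$ rounds, and a silo sends one vector per round. Each silo evaluates*

$$\widetilde O\Big(\varepsilon n\sqrt N+(LD/\alpha)^2\Big)$$

*subgradients. The gradient complexity is therefore $\widetilde O(N^2n)$, which is $\widetilde O(Nn)$ when $N=\widetilde O(1)$.*

**Remark 2.2 (The cost of privacy).** The non-private communication sliding method [LLZ20] uses on the order of $LD/\alpha$ rounds and $(LD/\alpha)^2$ subgradients per silo. When the statistical term dominates $\alpha$, Theorem 2.1 has the same costs up to logarithms.

**Comparison with Lower Bounds.** Arjevani and Shamir [AS15] show that nonsmooth distributed optimization needs $\Omega(LD/\alpha)$ rounds, already with two machines. Their bound assumes high dimension and a span condition on the algorithm. So our round count is optimal in the sense used in [GLZW24]: it matches the non-private lower bound. We prove no lower bound for arbitrary ISRL-DP protocols.

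For computation, $\Omega((LD/\alpha)^2)$ stochastic subgradients are necessary even without privacy [NY83]. This is of order $Nn$ when the statistical term dominates.

**Sketch of the Proof of Theorem 2.1.**

*Privacy.* Changing one sampled record changes one kick. By shifting at most $2J+1$ noise vectors, we can confine the change to the hidden registers and leave every message as it was. Thus an epoch behaves like a Gaussian mechanism with sensitivity $O(L\sqrt J)$. Pooling replaces the hidden state by a function of the messages, so epochs compose.

*Accuracy.* Let $U$ be the objective value of the particles above the optimum, and let $Q$ be the energy in the springs, momenta and registers. Suppose a phase starts with gap $\Delta$. Up to small errors, we prove

$$\mathbb E(U+Q)\le\Delta\ \text{ at all times},\qquad \mathbb EU\le2J\,\mathbb EQ\ \text{ on average over time}.$$

The first bound comes from the entropy argument, and the second from conservation of momentum. Together they show that a phase contracts the gap by a factor $1-\Omega(1/J)$.

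*Dependence on $N$.* The mixing noise acts on all $N$ particles, so its effect does not average out over silos. Using $N$ epochs makes this noise small relative to the length of a phase. The pooling noise accumulates over the $N$ epochs, but only its average over silos enters the system. ∎

## 3 A Multilevel ISRL-DP Method for Many Silos

When there are many silos, we can assign expensive local work to a small random fraction of them. We run accelerated SGD on the Moreau envelopes

$$f_\lambda(w,x)=\min_{y\in\mathbb R^d}\Big\{f(y,x)+\frac\lambda2\|y-w\|^2\Big\},$$

and estimate their gradients by the multilevel method of Asi et al. [ACJJS21]. The level of each estimate is public, so the privacy noise can shrink with the level.

For fixed $w$ and $x$, define

$$g_0=0,\qquad g_{t+1}=\frac{t\,g_t+f'(w-g_t/\lambda,\,x)}{t+1}.$$

Let $A_0(w,x)=g_1$ and $A_j(w,x)=g_{2^j}-g_{2^{j-1}}$ for $j\ge1$. Computing $A_j$ takes $2^j$ subgradients. Let $(q_j)_{j\ge0}$ be the probability distribution proportional to $2^{-j}$ for $j\le J$ and to $2^{-(j+J)/2}$ for $j>J$. The parameters $R,b,B,k,\sigma_0$ are set in Appendix D.

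> **Algorithm 3: ISRL-DP multilevel solver**
>
> 1. For each of $R$ rounds, publicly draw $b$ independent pairs $(i,j)$, with $i$ uniform in $[N]$ and, independently, $j\sim q$. If some $j$ exceeds $J$, or some silo appears more than $B$ times in total, return $v$.
> 2. The server runs multi-stage AC-SA [GL13] from $v$, on $\Phi$ with $f$ replaced by $f_\lambda$. Each gradient query $w$ takes one round:
>    - For each pair $(i,j)$ of the round, silo $i$ secretly samples $x_1,\dots,x_k$ from its batch with replacement. It sends $\frac1k\big(\sum_lA_j(w,x_l)+10L2^{-j/2}\sigma_0\,\xi\big)$, where $\xi\sim\mathcal N(0,I)$.
>    - The server divides each message by its $q_j$, averages the $b$ results, and adds $\mu(w-v)$.

**Theorem 3.1 (Many silos).** *Algorithm 1 with Algorithm 3 as its solver is $(\varepsilon,\delta)$-ISRL-DP, has excess risk $\widetilde O(\alpha)$, and uses $\widetilde O(LD/\alpha)$ rounds. With $Z=N+(LD/\alpha)^2$, its expected gradient complexity is*

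$$\widetilde O\big(Z+\varepsilon n\sqrt{NZ}\big).$$

*This is $\widetilde O(Nn)$ if $n=\widetilde O(1)$ or $N\ge(LD/\alpha)^2$.*

**Corollary 3.2.** *Under Assumption 1.1, there is an $(\varepsilon,\delta)$-ISRL-DP algorithm with excess risk $\widetilde O(\alpha)$, $\widetilde O(LD/\alpha)$ rounds, and expected gradient complexity $\widetilde O(Nn\min\{N,\sqrt n\})$.*

*Proof.* Since $(LD/\alpha)^2\le Nn$, Theorem 3.1 always gives $\widetilde O(Nn^{3/2})$. If $N\le LD/\alpha$, Theorem 2.1 gives $\widetilde O(N^2n)$. Otherwise $Z\le2N^2$, and Theorem 3.1 gives $\widetilde O(N^2n)$. Use the algorithm with the smaller bound. ∎

## 4 Concluding Remarks and Open Questions

For nonsmooth convex losses, optimal risk, the non-private round complexity and nearly linear computation are compatible when silos are few or small. The following questions remain.

1. Is gradient complexity $\widetilde O(Nn)$ possible in $\widetilde O(LD/\alpha)$ rounds for all $N$ and $n$? Our overhead is at most $(Nn)^{1/3}$, and it is largest at $N=\sqrt n$.
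2. Can the logarithmic factors be reduced? Our risk bound is $O(J^8\alpha)$. We have not optimized it, and we have not tested the algorithms numerically.
3. Can Algorithm 2 tolerate silos that miss rounds?

## Appendix A. Further Discussion of Related Work

**DP Optimization.** For smooth losses, the optimal central rate is attainable in linear time [FKT20]. Choquette-Choo et al. [CGT24] combine acceleration with binary counting to get linear work and few steps for $O(1)$-smooth losses. Their sensitivity analysis depends on smoothness.

For nonsmooth losses, the central algorithms of [KLL21, C+23] use $\widetilde O(n^{11/8})$ and $\widetilde O(n^{4/3})$ subgradients when $d=\Theta(n)$ and $\varepsilon=\Theta(1)$. The case $N=1$ of Theorem 2.1 uses $\widetilde O(n)$. Our local steps are sequential, so we claim no improvement in parallel depth.

Menart and Nikolov [MN25] state a superlinear lower bound for optimizers that see only separately privatized minibatches. Algorithm 2 is not of that form, because it keeps secret state between evaluations. However, re-querying earlier points appears to allow such state to be emulated in their model, so the two results may be in tension in high dimension. We have not checked their proof and do not use it.

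**Hamiltonian Methods and Sampling.** Restarted Hamiltonian flow is known to accelerate non-private optimization [FW25, W+26]. Our Lemma C.6 is a form of the classical virial identity, and it plays the role of the trajectory averaging in [W+26]. Reflection of an auxiliary variable is used to accelerate proximal samplers [CCLZ26, YGC26]. Gradient steps at Poisson times appear in [E+21]. Gaussian resampling of a pair that conserves momentum is Lowe's thermostat [L99]. We combine these devices into a private distributed method and analyze it without smoothness.

## Appendix B. Privacy Accounting and Localization

We choose $C_0$ after all other absolute constants except $C_1$, and we choose $C_1$ last. We use the following consequences of the definitions:

$$S\le J,\qquad m\ge\max\Big\{2,\frac n{2J}\Big\},\qquad 1\le\kappa\le\frac{Nn}{C_1^2J^{14}},\qquad \operatorname{gap}(v)\le\frac{L^2}{2\mu}=\frac{\kappa a}2. \tag{1}$$

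For large $C_0$, each of the fixed polynomials in $J,N,n,1/\delta$ that occur below is at most $e^{J/2}$.

We need two published facts.

- **Subsampling [BNSV15].** Let $\varepsilon_1\le1$ and $k\le m/2$. Run an $(\varepsilon_1,\delta_1)$-DP algorithm on $k$ records sampled with replacement from $m$. The result is $(\varepsilon_2,\ 4e^{\varepsilon_2}k\delta_1/m)$-DP, where $\varepsilon_2=6\varepsilon_1k/m$.
- **Composition [DRV10].** For $\varepsilon_2\le1$ and $\delta'>0$, an adaptive composition of $B$ mechanisms that are each $(\varepsilon_2,\delta_2)$-DP is $\big(\varepsilon_2\sqrt{2B\ln(1/\delta')}+2B\varepsilon_2^2,\ B\delta_2+\delta'\big)$-DP.

**Lemma B.1.** *Let $1\le B\le e^{J/2}$ and $\frac{\varepsilon m}{20\sqrt{BJ}}\le k\le\frac m2$, and put*

$$\sigma_0=\frac{40Jk\sqrt B}{\varepsilon m}. \tag{2}$$

*Suppose a silo runs at most $B$ mechanisms, each chosen on the basis of earlier outputs. Suppose each one reads a fresh secret $k$-tuple, sampled with replacement from the batch, and is $1/(2\sigma_0^2)$-zCDP in that tuple. Then the outputs together are $(\varepsilon,\delta)$-DP in the batch.*

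*Proof.* Let $\varepsilon_1=\varepsilon m/(20k\sqrt{BJ})\le1$, so that $\sigma_0=2\sqrt J/\varepsilon_1$. Each mechanism is $(\varepsilon_1,e^{-J})$-DP in its tuple. By subsampling, it is $(0.3\varepsilon/\sqrt{BJ},\,3e^{-J})$-DP in the batch. Now apply composition with $\delta'=\delta/2$. ∎

The next lemma is the localization and stability argument of [FKT20, GLZW24], with our schedule.

**Lemma B.2.** *Suppose the solver is $(\varepsilon,\delta)$-ISRL-DP and, for every fixed choice of batches and of $v$, has expected gap $O(Ja)$. Then Algorithm 1 is $(\varepsilon,\delta)$-ISRL-DP and has excess risk $O(J\Gamma D)=O(J^8\alpha)$.*

*Proof.* Each record belongs to at most one stage, which gives privacy.

Write $\mu_s$ and $\hat w_s$ for the regularization and the minimizer in stage $s$. Let $\hat w_0$ minimize $F$ over $\mathcal W$. Condition on the stages before $s$.

Replacing one record changes $\Phi$ by a $2L/(Nm)$-Lipschitz function, so it moves $\hat w_s$ by at most $2L/(\mu_sNm)$. Swap each record in turn with an independent copy from its own distribution. This shows that the expected population loss of $\hat w_s$ exceeds its expected empirical loss by at most $2L^2/(\mu_sNm)$. Since $\Phi(\hat w_s)\le\Phi(\hat w_{s-1})$, we get

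$$\mathbb E[F(\hat w_s)-F(\hat w_{s-1})]\le\frac{\mu_s}2\mathbb E\|\hat w_{s-1}-w_{s-1}\|^2+\frac{2L^2}{\mu_sNm}.$$

Strong convexity gives $\mathbb E\|w_s-\hat w_s\|^2=O(J\Gamma^2/\mu_s^2)$ for $s\ge1$. Also $L^2/(Nm)\le\Gamma^2$. The right-hand sides therefore sum to at most

$$\frac{\mu_1D^2}2+O(J\Gamma^2/\mu_1)=O(J\Gamma D).$$

Finally, $\mu_S\ge L/D$, so $\mathbb E[F(w_S)-F(\hat w_S)]=O(L\sqrt J\,\Gamma/\mu_S)=O(\sqrt J\,\Gamma D)$. ∎

## Appendix C. Precise Statement and Proof of Theorem 2.1

**Theorem C.1.** *Let $N\le LD/\alpha$. For a small absolute constant $c_0$, choose*

$$\gamma=\frac{c_0}J,\qquad B=10J^2N,\qquad k=\Big\lceil J+\frac{\varepsilon m}{20\sqrt{BJ}}+\frac{J(J+1)\kappa}{\gamma^3N}\Big\rceil,$$

$$T=\frac{Nk}J,\qquad \eta=\frac{J+1}{\gamma^2\mu T^2},\qquad \sigma=2L\sqrt{J+1}\,\sigma_0,$$

*with $\sigma_0$ as in (2). Then Algorithm 2 is $(\varepsilon,\delta)$-ISRL-DP and has expected gap $O(Ja)$. It uses $\widetilde O(\sqrt\kappa+N)$ rounds and at most $Bk=\widetilde O(N+\varepsilon n\sqrt N+\kappa)$ subgradients per silo.*

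Theorem 2.1 follows from Theorem C.1 and Lemma B.2, because $\sqrt\kappa$ and $N$ are at most $LD/\alpha$.

We first record what the parameter choices give. From $N\le LD/\alpha\le\sqrt{Nn}$ we get $N\le n$, and then (1) gives $n\ge C_1J^7$. Using (1) again, $k\le m/2$. Moreover,

$$\eta\lambda T\le\gamma,\qquad J^2\eta\sigma^2d\le a,\qquad \kappa e^{-J}\le\gamma. \tag{3}$$

The first inequality is equivalent to $T\ge(J+1)\kappa/\gamma^3$, which holds by the choice of $k$. For the second, $\sigma/T=O\big(J^{9/2}L/(\varepsilon n\sqrt N)\big)$. Hence $J^2\eta\sigma^2d=O\big(J^{14}\alpha^2/(D^2\mu)\big)$, which is at most $a$ for large $C_1$. The third holds for large $C_0$.

### C.1 Privacy

**Lemma C.2.** *Fix a silo $i$, the kick times, the state at the start of an epoch, and the data and randomness of all other parties. Let the output of the epoch consist of $s_i$ and the path of $(y_i,u_i)$, where at kick times $u_i$ is recorded after mixing. This output is $1/(2\sigma_0^2)$-zCDP in the tuple of sampled records.*

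*Proof.* Take two tuples that differ only in the record used at one kick. Condition on all noise drawn before that kick. In the two runs, the kick then differs by a fixed vector $\chi$ with $\|\chi\|\le2L$. We construct a fixed shift of the later noise vectors in the second run that makes the two outputs equal.

Consider a call of $\operatorname{Mix}(b,b';c)$ in which $cb+b'$ differs between the runs by $\chi'$. Shift its noise by $-c\chi'/\sqrt{1+c^2}$. Since $c\le1$, this shift has squared norm at most $\|\chi'\|^2/2$. Afterwards $b$ is the same in both runs, and $b'$ differs by $\chi'$.

Apply this rule to every call that touches the differing register. After the first call, $u_i$ agrees, and $b_{i1}$ differs by a vector $\chi'$ with $\|\chi'\|\le\|\chi\|$. From then on, exactly one hidden register differs, always by $\chi'$. So the positions, the momenta, the later kicks and the replies from the server all agree.

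We now count the shifted calls. Say that a call has *level $j$* if its second argument is $b_{ij}$. The difference enters $b_{ij}$ through a level-$j$ call, at a kick number $\ell$ divisible by $2^{j-1}$. If $2^j$ divides $\ell$, the difference moves on at once. Otherwise the next level-$j$ call is at kick $\ell+2^{j-1}$. That number is divisible by $2^j$, so the difference moves on just after this call. Level $J$ never occurs, because $k<2^{J-1}$. Hence at most $2J$ calls are shifted.

Finally, shift the pooling noise $\xi_i$ by $-\chi'$, so that $s_i$ agrees too. The total squared shift is at most

$$(J+1)\|\chi\|^2\le\sigma^2/\sigma_0^2.$$

By the formula for shifted Gaussians and data processing, the conditional Rényi divergence of order $\nu$ is at most $\nu/(2\sigma_0^2)$. The earlier noise has the same law in both runs, so the bound also holds unconditionally. ∎

Every message of silo $i$ is determined by these epoch outputs. So is its state at the start of the next epoch, given the other parties' data and randomness, because the server overwrites the hidden registers. There are $B$ epochs, and the early return does not depend on the data. Lemma B.1 now gives the privacy claim of Theorem C.1.

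### C.2 Accuracy of one phase

Fix the batches and the starting point $w\in\mathcal W$ of a phase, and let $\Delta=\operatorname{gap}(w)$. In this subsection we ignore the early return, so the kick times are unconditioned Poisson processes. The constants in $O(\cdot)$ here do not depend on $c_0,C_0,C_1$.

Write $p=p(\bar y)$ and $G_i=\hat F_i+h$. Define

$$U=\operatorname{avg}G_i(y_i)-\Phi(\hat w),\qquad Q=\frac\eta2\operatorname{avg}\Big(\|e_i\|^2+\|u_i\|^2+\sum_j\|b_{ij}\|^2\Big),$$

$$\varrho^2=\operatorname{avg}\|y_i-p\|^2=\|\bar y-p\|^2+\operatorname{avg}\|y_i-\bar y\|^2,\qquad Y=\operatorname{gap}(p)+\lambda\varrho^2+Q .$$

Because $\eta\|e_i\|^2=\lambda\|y_i-z\|^2$, we have

$$\frac\lambda2\Big(\operatorname{avg}\|y_i-\bar y\|^2+\|\bar y-z\|^2\Big)\le Q. \tag{4}$$

Let $g_i=f'(y_i,x)+\nabla h(y_i)$ denote a kick at silo $i$ in the current state. Let $G_i'$ be its mean over the sampled record $x$. Then $G_i'\in\partial G_i(y_i)$.

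Each event increases the norm of the state at most affinely, apart from Gaussian noise. The number of events has finite exponential moments. So all expectations below are finite, and so is $Y^*:=\sup_{t\le T}\mathbb EY(t)$.

**Lemma C.3.** *In every state:*

- *(a) $U+Q/2\ge\operatorname{gap}(p)+\lambda\varrho^2/8-2a$, and hence $Y\le8(U+Q)+16a$.*
- *(b) $\operatorname{avg}\|g_i\|^2\le\lambda(2a+4Y)$, for any choice of records.*
- *(c) $\operatorname{avg}\langle G_i',\bar y-\hat w\rangle\ge U-3Q-a/2$.*
- *(d) $\lambda\|z-w\|^2\le8\kappa(Y+\Delta)$.*

*Proof.* (a) Convexity gives $\operatorname{avg}h(y_i)\ge h(\bar y)=r(p)+\frac\lambda2\|\bar y-p\|^2$. Lipschitz continuity gives $\operatorname{avg}\hat F_i(y_i)\ge\operatorname{avg}\hat F_i(p)-L\varrho$. With (4), these yield

$$U+Q/2\ge\operatorname{gap}(p)-L\varrho+\lambda\varrho^2/4.$$

Now use $L\varrho\le\lambda\varrho^2/8+2a$.

(b) We have $\|\nabla h(y_i)\|\le\lambda\|\bar y-p\|+\lambda\|y_i-\bar y\|$. Hence $\operatorname{avg}\|g_i\|^2\le2L^2+4\lambda^2\varrho^2$, and $L^2=\lambda a$.

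(c) Since $h(\hat w)\le r(\hat w)$, convexity gives $\operatorname{avg}\langle G_i',y_i-\hat w\rangle\ge U$. Let $\varsigma^2=\operatorname{avg}\|y_i-\bar y\|^2$. The vectors $y_i-\bar y$ average to zero, so

$$\operatorname{avg}\langle G_i',y_i-\bar y\rangle=\operatorname{avg}\langle G_i'-\nabla h(\bar y),y_i-\bar y\rangle\le L\varsigma+\lambda\varsigma^2\le\frac a2+\frac{3\lambda\varsigma^2}2\le\frac a2+3Q .$$

Subtract this from the previous inequality.

(d) Write $z-w=(z-\bar y)+(\bar y-p)+(p-\hat w)+(\hat w-w)$. By (4) and strong convexity,

$$\lambda\|z-w\|^2\le8Q+4\lambda\varrho^2+8\kappa\big(\operatorname{gap}(p)+\Delta\big).\qquad∎$$

We view pooling as two steps. The first is a *translation*, which adds $\bar\xi/J$ to every $b_{ij}$. The second is a *redraw* of the $b_{ij}$ from the product Gaussian, conditioned on their sum.

Let $H(t)$ be the total signed change of $Q$ caused by Mix calls and redraws up to time $t$. The following lemma is the key step. Its bound does not depend on how many of these operations have occurred.

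**Lemma C.4 (Energy added by the noise).** *For all $t\le T$,*

$$\mathbb EQ(0)+\mathbb EH(t)\le a+5\gamma(Y^*+\Delta).$$

*Proof.* Let $X=(\zeta,(e_i),(u_i),(b_{ij}))\in\mathbb R^M$ be the state, where $M=d(1+N(J+2))$. Let $\tau=\eta\sigma^2/N$. Then $e^{-Q/\tau}$ is proportional to the $\mathcal N(0,\sigma^2I)$ density of all coordinates other than $\zeta$.

Condition on the kick times, the sampled records and the pooling noises. These are independent of $X(0)$ and of the randomness in Mix calls and redraws. The evolution is now a fixed sequence of operations of two kinds.

*Operations of the first kind are bijections that preserve Lebesgue measure.*

- The flow is a rotation.
- A kick adds to $u_i$ a measurable function of $(\zeta,e_i)$.
- A reflection is the linear involution $e_i\mapsto e_i-2\bar e$, $\zeta\mapsto\zeta+2\bar e$.
- A translation adds a constant vector.

*Operations of the second kind are Mix calls and redraws.* Each is a Markov kernel $K$ that leaves the measure $e^{-Q(X)/\tau}dX$ invariant. Therefore, for every measurable $\varphi\ge0$,

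$$\iint e^{(Q(X')-Q(X))/\tau}\,\varphi(X')\,K(X,dX')\,dX=\int\varphi(X')\,dX'.$$

Applying these facts to the operations one after another gives

$$\int\mathbb E\big[e^{H(t)/\tau}\varphi(X(t))\,\big|\,X(0)=X\big]\,dX=\int\varphi .$$

Let $\varphi_0$ be the $\mathcal N(0,\sigma^2I_M)$ density, which is the density of $X(0)$. Take $\varphi$ to be the $\mathcal N(0,e^J\sigma^2I_M)$ density. The last identity becomes

$$\mathbb E\Big[e^{H(t)/\tau}\,\frac{\varphi(X(t))}{\varphi_0(X(0))}\Big]=1.$$

Remove the conditioning and apply Jensen's inequality:

$$\mathbb EH(t)\le\tau\,\mathbb E\ln\frac{\varphi_0(X(0))}{\varphi(X(t))}=\frac{\tau M(J-1)}2+e^{-J}\,\mathbb E\Big[Q(t)+\frac{\lambda}{2N}\|z(t)-w\|^2\Big].$$

We have $\mathbb EQ(0)\le\tau M/2$, and $\tau MJ/2\le J^2\eta\sigma^2d\le a$ by (3). By Lemma C.3(d), the bracket is at most $5\kappa(Y(t)+\Delta)$. Since $\kappa e^{-J}\le\gamma$, the lemma follows. ∎

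**Lemma C.5 (Total energy).** *We have $Y^*=O(\Delta+a)$. For all $t\le T$,*

$$\mathbb E(U+Q)(t)\le\Delta+O(a+\gamma\Delta).$$

*Proof.* We account for each kind of operation.

*Flow.* The flow preserves $Q$. Along the locally Lipschitz path $y_i(t)$, the convex function $G_i$ has derivative $\langle g,\dot y_i\rangle$ for almost every $t$ and every $g\in\partial G_i(y_i)$. Hence $\dot U=\eta\operatorname{avg}\langle G_i',u_i\rangle$ almost everywhere. No other operation changes $U$.

*Kicks.* A kick at silo $i$ changes $Q$ by $\frac\eta{2N}\big(\|g_i\|^2-2\langle g_i,u_i\rangle\big)$. Each silo is kicked at rate one, with an independent record. By the compensation formula for Poisson processes, the kicks up to time $t$ change $\mathbb EQ$ by

$$\int_0^t\mathbb E\Big[\frac\eta2\operatorname{avg}\|g_i\|^2-\eta\operatorname{avg}\langle G_i',u_i\rangle\Big]\,dt'.$$

The second term cancels the change in $\mathbb EU$ exactly. By Lemma C.3(b) and (3), the first term contributes at most $\gamma(a+2Y^*)$.

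*Reflections.* These preserve $Q$, because $\sum_i\|e_i-2\bar e\|^2=\sum_i\|e_i\|^2$.

*Translations.* The vector $\bar\xi$ has mean zero and is independent of the current state. So a translation increases $\mathbb EQ$ by $\eta\sigma^2d/(2JN)$. There are $N$ translations, which together contribute at most $a$.

*Initial state.* At time zero, $y_i-w$ has mean zero, and $\lambda\,\mathbb E\|y_i-w\|^2=2\eta\sigma^2d$. We have $\hat F_i(y_i)\le\hat F_i(w)+\frac a2+\frac\lambda2\|y_i-w\|^2$. Also $h$ is $\lambda$-smooth and $h(w)\le r(w)$. Hence

$$\mathbb EU(0)\le\Delta+a/2+2\eta\sigma^2d=\Delta+O(a).$$

Adding these terms and using Lemma C.4,

$$\mathbb E(U+Q)(t)\le\Delta+O(a)+7\gamma(Y^*+\Delta).$$

Lemma C.3(a) now gives $Y^*\le O(\Delta+a)+56\gamma Y^*$. For small $c_0$ this implies $Y^*=O(\Delta+a)$. Substituting back proves the second claim. ∎

For a process $V$, write $[V]=\int_0^Tc(t)\,\mathbb EV(t)\,dt\big/\int_0^Tc(t)\,dt$. This is the expectation of $V$ at the restart time $t^*$.

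**Lemma C.6 (Virial inequality).** $[U]\le2J[Q]+O(a+\gamma\Delta)$.

*Proof.* Define the total momentum

$$P=\bar u\cos\theta+\bar e\sin\theta+\sum_j\bar b_j .$$

The operations act on $P$ as follows.

- The flow preserves $P$, since $\dot\theta=\omega$, $\dot{\bar e}=\omega\bar u$ and $\dot{\bar u}=-\omega\bar e$.
- A reflection preserves $P$, since $\bar e$ changes sign just as $\theta$ jumps from $\pi/4$ to $-\pi/4$.
- Mix calls and redraws preserve $P$ by construction.
- A translation adds the independent, mean-zero vector $\bar\xi$.
- A kick at silo $i$ subtracts $c(t)g_i/N$.

Let $\Psi=\langle P,\bar y-\hat w\rangle$. The path $\bar y$ is continuous, with derivative $\eta\bar u$. So the compensation formula gives

$$\int_0^Tc(t)\,\mathbb E\operatorname{avg}\langle G_i',\bar y-\hat w\rangle\,dt=\int_0^T\eta\,\mathbb E\langle P,\bar u\rangle\,dt+\mathbb E\Psi(0)-\mathbb E\Psi(T). \tag{5}$$

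By Cauchy–Schwarz, $\|P\|^2\le2(J+1)Q/\eta$ and $\|\bar u\|^2\le2Q/\eta$. Hence

$$\eta\langle P,\bar u\rangle\le2\sqrt{J+1}\,Q\le JQ.$$

For the boundary terms, use $\|\bar y-\hat w\|\le\varrho+\sqrt{2\operatorname{gap}(p)/\mu}$, the choice of $\eta$, and $\mu\le\lambda$:

$$\frac{|\Psi|}T\le\gamma\sqrt{2\mu Q}\,\Big(\varrho+\sqrt{2\operatorname{gap}(p)/\mu}\Big)\le2\gamma Y .$$

Insert these bounds and Lemma C.3(c) into (5), and recall that $c(t)\ge2^{-1/2}$. This gives

$$[U]\le(3+\sqrt2J)[Q]+a/2+O(\gamma Y^*).$$

The claim follows from Lemma C.5 and $J\ge6$. ∎

### C.3 Completing the proof of Theorem C.1

**Accuracy.** Lemmas C.5 and C.6 give

$$[U]+[Q]\le\Delta+O(a+\gamma\Delta),\qquad [U]-2J[Q]\le O(a+\gamma\Delta).$$

Add these with weights $1-\frac1{5J}$ and $\frac1{5J}$. The resulting coefficient of $[Q]$ is at least $1/2$. By Lemma C.3(a), the point $w^+$ produced by the phase satisfies

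$$\mathbb E\operatorname{gap}(w^+)=[\operatorname{gap}(p)]\le[U]+\tfrac12[Q]+2a\le\Big(1-\frac1{5J}+O(\gamma)\Big)\Delta+O(a).$$

For small $c_0$, the factor in front of $\Delta$ is at most $1-1/(10J)$. After $10J^2$ phases, the expected gap is at most $e^{-J}\operatorname{gap}(v)+O(Ja)=O(Ja)$.

It remains to account for the early return. The number of kicks of one silo in one epoch is Poisson with mean $k/J$, and $k\ge J$. It exceeds $k$ with probability at most $(e/J)^k\le e^{-J}$. So the early return has probability at most $NBe^{-J}\le1/\kappa$. Gaps are nonnegative, so by (1) it adds at most $a/2$ to the expected gap.

**Complexity.** A phase has at most $2\omega T/\pi$ reflections, where $\omega T=\sqrt{(J+1)\kappa}/\gamma$. It also has $N$ pooling rounds and $O(1)$ other rounds. Each silo makes at most $k$ kicks in each of $B$ epochs. ∎

## Appendix D. Precise Statement and Proof of Theorem 3.1

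**Theorem D.1.** *For a large absolute constant $C_2$, choose*

$$R=\lceil C_2J\sqrt\kappa\rceil,\quad b=\Big\lceil\sqrt\kappa+\frac N{\sqrt\kappa}\Big\rceil,\quad B=\Big\lceil\frac{JRb}N\Big\rceil,\quad k=\Big\lceil\frac{\varepsilon m}{20\sqrt{BJ}}\Big\rceil,$$

*and $\sigma_0$ as in (2). Then Algorithm 3 is $(\varepsilon,\delta)$-ISRL-DP, has expected gap $O(a)$, and uses at most $R$ rounds. Its expected gradient complexity is $\widetilde O\big(\kappa+N+\varepsilon n\sqrt{N(\kappa+N)}\big)$.*

Theorem 3.1 follows from Theorem D.1 and Lemma B.2. We use the following published guarantee.

**Lemma D.2 ([GL13]).** *Consider a $\mu$-strongly convex, $\beta$-smooth function on a closed convex set, with initial gap at most $\Delta$. Suppose an oracle returns unbiased gradient estimates with variance at most $V^2$. Then multi-stage AC-SA reaches expected gap $a$ within $O\big(\sqrt{\beta/\mu}\,\ln(2+\Delta/a)+V^2/(\mu a)\big)$ oracle calls.*

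We also use the standard facts that $f_\lambda$ is convex, $L$-Lipschitz and $\lambda$-smooth, and that $f-a/2\le f_\lambda\le f$.

**Lemma D.3.** *We have $\|A_j(w,x)\|\le5L2^{-j/2}$ and $\sum_{j\ge0}A_j(w,x)=\nabla f_\lambda(w,x)$.*

*Proof.* Let $g^*=\nabla f_\lambda(w,x)$. It is a subgradient of $f(\cdot,x)$ at $w-g^*/\lambda$. Let $f'_t=f'(w-g_t/\lambda,x)$. Monotonicity of subgradients gives $\langle f'_t-g^*,g_t-g^*\rangle\le0$. Hence

$$(t+1)^2\|g_{t+1}-g^*\|^2=\|t(g_t-g^*)+(f'_t-g^*)\|^2\le t^2\|g_t-g^*\|^2+4L^2 .$$

So $\|g_t-g^*\|\le2L/\sqrt t$ for $t\ge1$, and both claims follow. ∎

*Proof of Theorem D.1.* Note that $N\le Rb=O(J(\kappa+N))$. Also $k\le m/2$, because $m\ge2$.

**Privacy.** By Lemma D.3, the sum in a level-$j$ message has sensitivity at most $10L2^{-j/2}$. So each message is $1/(2\sigma_0^2)$-zCDP in its tuple. A silo sends at most $B$ messages, and Lemma B.1 applies.

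**Accuracy.** First ignore the early return. By Lemma D.3, the server's estimate is unbiased for the gradient of the smoothed objective. Since $\sum_j2^{-j}/q_j=O(J)$, its variance is at most

$$V^2=O\Big(\frac{JL^2}b\Big(1+\frac{d\sigma_0^2}{k^2}\Big)\Big)=O\Big(\frac{JL^2}{\sqrt\kappa}+\frac{J^6R\alpha^2}{D^2}\Big).$$

Because $\mu a=\Gamma^2$, we get $V^2/(\mu a)=O(J\sqrt\kappa+R/C_1^2)$.

The smoothed objective has condition number at most $\kappa+1$ and initial gap at most $\kappa a/2$. By Lemma D.2, $R$ calls suffice for expected gap $a$ when $C_2$ and $C_1$ are large. Passing from $f_\lambda$ back to $f$ adds at most $a/2$.

A level above $J$ is drawn with probability $O(Rb\,2^{-J})$. The number of appearances of a silo is binomial with mean $Rb/N\ge1$, so it exceeds $B$ with probability at most $e^{-J}$. The early return therefore has probability at most $1/\kappa$. By (1), it adds at most $a/2$ to the expected gap.

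**Complexity.** For $j\le J$ we have $q_j\le2^{-j}$, and a level-$j$ message costs $k2^j$ subgradients. Higher levels are never executed. The expected total is thus at most

$$(J+1)Rbk=\widetilde O\big(Rb+\varepsilon n\sqrt{NRb}\big),$$

which is the stated bound. ∎
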